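\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{thm}[mydef]{Theorem}
\newtheorem{lem}[mydef]{Lemma}
\newtheorem{prop}[mydef]{Proposition}
\newtheorem{cor}[mydef]{Corollary}

\newcommand\B{\mathbb{B}}
\newcommand\F{\mathbb{F}}
\newcommand\poly{\mathrm{poly}}
\newcommand\NW{\mathrm{NW}}
\newcommand\rKt{\mathit{rKt}}
\newcommand\pKt{\mathit{pKt}}
\newcommand\btau{\boldsymbol{\tau}}

\title{Adversarial Sequences and Time Hierarchies for Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper proves a time hierarchy theorem for sampling with optimal statistical distance on domains of every size. For each $k$ and each polynomial-time computable $q$, we give a polynomial-time sampler on $q(n)$ outcomes whose distance from every sampler running in time $O(n^k)$ is infinitely often at least $1-1/q(n)-n^{-k}$. \citet{watson} proved this for constant $q$. We also show that for all $1\le a<b$, time $n^b$ suffices to reach distance $1-n^{-\Omega(1)}$ from time $n^a$. The same method constructs, in randomised time $2^{O(n)}$ and for infinitely many $n$, a fixed $n$-bit string whose randomised Levin complexity is at least $n$. All results are unconditional. The proofs combine the adversarial sequence from the theory of speed priors with an iterated win-win argument.
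\end{abstract}
\tableofcontents

\section{Introduction}

A sampler is a randomised algorithm that is given $1^n$ and prints an outcome. We ask how much a sampler gains from extra time: how far, in statistical distance, can a polynomial-time sampler be from all samplers that run in time $n^k$? If there are $q$ outcomes, then $1-1/q$ is the most one can hope for, because the uniform distribution is that close to every other.

\citet{watson} showed that distance $1-1/q-n^{-k}$ is attained when $q$ is a constant. The exponent of his sampler's running time depends on $q$, so on growing domains he obtains distance $1-\varepsilon$ only for constant $\varepsilon$. \citet{iks} reached distance $1-o(1)$, and drew a consequence for average-case complexity, but with the quasi-polynomial time bounds $n^{\log^a n}$ and $n^{\log^b n}$. These papers leave open the optimal distance for growing $q$, and whether distance $1-o(1)$ separates time $n^a$ from time $n^b$.

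Separations are easier for distributions whose probabilities can be computed. \citet[Secs.~4 and 5.2]{filan} prove one for their speed prior $S_{Kt}$ in two steps. First, $S_{Kt}$ is a mixture that dominates every efficiently computable measure up to a polynomial factor, and such a factor costs only logarithmically many prediction errors. Second, whoever can compute the mixture can print an adversarial sequence, which always continues with the symbol that the mixture finds least likely. The second step breaks down for samplers, whose probabilities can only be estimated. For instance, if we run the uniform sampler many times and print a rarest outcome, breaking ties at random, we obtain the uniform distribution again. The adversary needs to make the same choice on almost every run, that is, to be \emph{pseudodeterministic} \citep{gg}.

We restore the argument by playing against a mixture of candidate pseudorandom generators, whose probabilities are determined exactly. Most of the candidates may be useless, and we never find out which ones work. As with $S_{Kt}$, it is enough that the useful ones have inverse-polynomial weight. Section~\ref{sec:mixtures} builds such mixtures, and Section~\ref{sec:time} shows that the adversarial sequence can infinitely often be computed quickly.

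Our main contributions are in Section~\ref{sec:hier}. The first is the hierarchy with distance $1-1/q(n)-n^{-k}$ for every domain size (Theorem~\ref{thm:domain}). The second is a hierarchy with distance $1-n^{-\Omega(1)}$ between any two time bounds $n^a$ and $n^b$ (Theorem~\ref{thm:gap}). These settle both questions above. As in the earlier hierarchies, the distance is attained for infinitely many $n$. We also address a question of \citet{los}, who ask whether a fixed string of large $\rKt$ complexity can be constructed in randomised time $2^{O(n)}$. Theorem~\ref{thm:rkt} does so for infinitely many lengths. Their question concerns all lengths, and in that form it remains open.

The closest earlier techniques are the generator of \citet{ct} and the iterated win-win argument of \citet{clors}, which we follow in Section~\ref{sec:time}. The latter finds members of dense sets that have a \emph{deterministic} polynomial-time test. \citet{lors} study the problem of finding an $n$-bit string of probability below $1/\poly(n)$ under a sampler, and give infinitely-often pseudodeterministic algorithms for several variants of it. An algorithm of that kind gives the case $q(n)=2^n$ of Theorem~\ref{thm:domain}, and we claim no novelty for that case. Our concern is with small domains, such as $q(n)=\log n$ or $q(n)=n$, where every outcome may have noticeable probability.

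\section{Preliminaries}

\subsection{Setup and notation}

We write $\B=\{0,1\}$ and $[q]=\{1,\dots,q\}$, and $\#A$ for the size of a set $A$. Logarithms are binary, and $\log^*$ is the iterated logarithm. Algorithms are multitape Turing machines. Randomised ones toss fair coins, and their time bounds hold for every outcome of the coins.

For a sampler $F$, the distribution of $F(1^n)$ is written $F_n$. The statistical distance is $\|D_n-F_n\|:=\max_A|D_n(A)-F_n(A)|$. We fix a standard enumeration $F^{(1)},F^{(2)},\dots$ of the randomised machines. One machine can simulate $t$ steps of any $F^{(i)}$ in time $O(t\log t)$, with a constant depending on $i$. A circuit that maps the coins to the result of $t$ steps of $F^{(i)}(1^n)$ can be printed in time $\poly(i,n,t)$.

For a Boolean circuit $E$, let $p(E)$ be the probability that it accepts a uniform input. The size of a circuit includes its inputs. An \emph{$M$-list} is a list of at most $M$ circuits, each of size at most $M$, which we regard as functions on $\B^M$.

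We use one result from coding theory \citep{sudan,stv}.

\begin{prop}[\emph{List decoding}]\label{prop:sudan}
Let $\F$ be a finite field. Suppose we are given $N\ge1$ distinct points of $\F^2$, a degree bound $\Delta\ge1$, and $A\ge2\sqrt{\Delta N}$. At most $2N/A$ polynomials of degree at most $\Delta$ pass through $A$ or more of the points, and they can be listed in time $\poly(N,\#\F)$.
\end{prop}

\subsection{Search problems and projection circuits}\label{sec:circuits}

Each of our applications asks for an object that can be checked by a randomised test.

\begin{mydef}
A \emph{search problem} gives, for each length $n$, a set of \emph{candidates} $[q(n)]$ and a circuit $E_{n,x}$ for each candidate $x$, called its \emph{test}. The problem has \emph{cost} $T$ if, for all large $n$, the list of these tests can be printed from $1^n$ in $T(n)$ steps. A candidate is \emph{good} if $p(E_{n,x})\ge2/3$, and \emph{valid} if $p(E_{n,x})>1/3$. The problem is of
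\begin{itemize}
\item \emph{polynomial type} if it has cost $T(n)=n^\alpha$ and, for all large $n$, some candidate is good;
\item \emph{exponential type} if it has cost $T(n)=2^{\alpha n}$ and, for all large $n$, at least half of the candidates are good.
\end{itemize}
In both cases $\alpha$ is a positive integer.
\end{mydef}

We will describe very long computations by short circuits with projection gates, a device used in algebraic complexity \citep{poizat}.

\begin{mydef}
A \emph{projection circuit} of \emph{width} $m\ge1$ is a sequence of gates, each denoting a Boolean function of variables $u_1,\dots,u_m$. A gate is a constant, a variable, the \textsc{xor} or \textsc{and} of two earlier gates, or the \emph{projection} $f|_{u_i=b}$ of an earlier gate $f$, where $b\in\B$. Some gates are listed as outputs, and the \emph{value} of the circuit is the string of outputs at $u=0^m$. Its \emph{size} is the total number of variables, gates and outputs.
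\end{mydef}

The value of a projection circuit of width $m$ and size $s$ can be found in time $2^{O(m)}\poly(s)$, by writing out the truth table of every gate.

Three operations leave the width unchanged. We can apply an ordinary circuit to existing gates. We can substitute constants for variables, by projections. Finally, if a tuple of gates encodes an integer or an element of a field of characteristic 2, we can sum it over all assignments to a chosen set of variables. To do so, we replace $f$ by $f|_{u_i=0}+f|_{u_i=1}$ for each chosen variable in turn. The number of gates added by a summation is polynomial in $m$ and the length of the tuple.

\section{Mixtures}\label{sec:mixtures}

\begin{mydef}
A \emph{mixture} of length $M$ is a function $G:\B^\eta\times\B^\sigma\to\B^M$. Each $e\in\B^\eta$ is an \emph{expert}, of weight $2^{-\eta}$, whose estimate of $p(E)$ is
\[
p_e(E):=\Pr_{\omega\in\B^\sigma}[E(G(e,\omega))=1].
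\]
An expert is \emph{accurate} for an $M$-list if $|p_e(E)-p(E)|<1/6$ for every $E$ in the list. The mixture is \emph{$\rho$-dominant} for the list if the accurate experts have total weight at least $\rho$.
\end{mydef}

A projection circuit \emph{computes} $G$ if its variables include blocks $e$ and $\omega$, and its outputs equal $G(e,\omega)$ whatever the values of the other variables.

\subsection{The adversarial sequence against a mixture}

We think of an expert as predicting which candidates will fail their tests. The adversary picks the candidate that is least expected to fail, and then conditions the mixture on its failure. Dominance prevents a long run of actual failures. This is the argument of \citet{filan}, with conditioning done as in the halving algorithm of \citet{bf}.

\begin{thm}[\emph{The adversarial sequence contains a valid candidate}]\label{thm:adv}
Fix a search problem of either type. Let $I$ be an interval of sufficiently large lengths whose tests together form an $M$-list $\mathcal E$. Suppose we are given these tests and a projection circuit of width $m$ and size $s$ that computes a mixture $G$ of length $M$. In time $\poly(M,s)$ we can construct a projection circuit of width $m$ whose value is a sequence of candidates $(x_n)_{n\in I}$ with the following property. If $G$ is $\rho$-dominant for $\mathcal E$, and
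\begin{equation}\label{eq:long}
\#I>\begin{cases}1/\rho&\text{for polynomial type,}\\ \log(1/\rho)&\text{for exponential type,}\end{cases}
\end{equation}
then $x_n$ is valid for some $n\in I$.
\end{thm}

\begin{proof}
Say that $e$ \emph{rejects} $x$ at $n$ if $p_e(E_{n,x})<1/2$. An accurate expert rejects every invalid candidate and no good one.

We maintain a set $V$ of experts. For polynomial type, $V$ starts as the set of all experts. For exponential type, it starts as the set of those that reject at most half of the candidates at every $n\in I$. In both cases it starts out containing all accurate experts. For each $n\in I$ in increasing order, let $x_n$ be the first candidate that minimises the number of experts in $V$ rejecting it at $n$. Then keep in $V$ only the experts that reject $x_n$ at $n$.

Suppose that every $x_n$ is invalid. Then no accurate expert ever leaves $V$, so the weight of $V$ is always at least $\rho$.

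For polynomial type, choosing a good candidate at step $n$ would have removed all accurate experts. By minimality, $x_n$ removes at least as much weight, and hence at least $\rho$. The final weight is at most $1-\rho\,\#I<0$, which is absurd.

For exponential type, a uniformly chosen candidate is rejected by at most half of $V$ on average. Each step therefore at least halves the weight. The final weight is at most $2^{-\#I}<\rho$, again a contradiction.

It remains to build the circuit. For each $n$ and $x$, apply $E_{n,x}$ to the outputs of the given circuit, sum over $\omega$, and compare with $2^{\sigma-1}$. This gives a gate that says whether $e$ rejects $x$ at $n$. An ordinary circuit applied to these gates gives a gate for the initial condition $e\in V$. At step $n$, one summation over $e$ for each candidate counts the experts in $V$ that reject it. Ordinary circuits then find $x_n$ and form the gate for the new $V$. There are at most $2M$ summations in all, and no new variables.
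\end{proof}

\subsection{Dominant mixtures from hard circuits}

Next, we turn a projection circuit into a mixture. If the mixture fails to be dominant, the circuit can be evaluated in time polynomial in the length of the mixture, however large $2^m$ may be. All implied constants in this subsection are absolute.

\begin{thm}[\emph{Dominance or fast evaluation}]\label{thm:dich}
Let $\Gamma$ be a projection circuit of width $m$ and size at most $s$, where $s$ exceeds an absolute constant, and let $M=2^\lambda\ge s$ for an integer $\lambda$. There is a mixture $G^\Gamma$ of length $M$ with the following properties.
\begin{enumerate}
\item[(a)] A projection circuit of width $O(m+\lambda)$ that computes $G^\Gamma$ can be constructed from $\Gamma$ and $M$ in time $\poly(M)$.
\item[(b)] There is a randomised algorithm that takes $\Gamma$, $M$ and an $M$-list $\mathcal E$, and runs in time $\poly(M)$. If $G^\Gamma$ is not $s^{-4}$-dominant for $\mathcal E$, it outputs the value of $\Gamma$ with probability at least $1-2^{-M}$.
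\end{enumerate}
\end{thm}

The proof needs two lemmas. Let $\F$ be the field with $M^{24}$ elements, which can be constructed by exhaustive search in time $\poly(M)$. We identify it with $\B^{24\lambda}$ through a basis. Fix sets $H\subset H'\subset\F$ with $\#H=M$ and $\#H'=2M$, and identify $H$ with $\B^\lambda$. Put $v:=\lceil m/\lambda\rceil$, so that $v\le s\le M$. After padding the variables and grouping them into blocks of $\lambda$, each gate of $\Gamma$ is a function $H^v\to\{0,1\}\subset\F$.

The first lemma is arithmetisation with degree reduction, as in \citet{shen}. We write $z[j\leftarrow a]$ for the point $z$ with its $j$th coordinate replaced by $a$.

\begin{lem}\label{lem:arith}
There are polynomials $P_1,\dots,P_d:\F^v\to\F$, with $d\le2s^2$, each of degree less than $2M$ in every variable, such that:
\begin{enumerate}
\item[(i)] each gate of $\Gamma$ agrees on $H^v$ with one of the $P_i$;
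\item[(ii)] for each $i$, an ordinary circuit computes $P_i(z)$ from $z$ and the values of $P_1,\dots,P_{i-1}$ at $z$ and at the points $z[j\leftarrow a]$, for $j\in[v]$ and $a\in H$.
\end{enumerate}
The indices in (i) and the circuits in (ii) can be found in time $\poly(M)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:arith}]
For a gate $f$, let $\hat f$ be its unique extension to $\F^v$ of degree less than $M$ in every variable. For $a\in H$, let $\chi_a$ be the polynomial of degree less than $M$ that is $1$ at $a$ and $0$ on the rest of $H$. We go through the gates in order, appending polynomials to the list.

The extension of a constant or a variable depends on at most one coordinate, and is computed directly. The extension of $f\oplus f'$ is $\hat f+\hat f'$. A projection of $f$ acts on one block $j$ through a map $\pi:H\to H$, and its extension is
\[
\sum_{a\in H}\chi_a(z_j)\,\hat f(z[j\leftarrow\pi(a)]).
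\]
For $f\wedge f'$ we append the $v+1$ polynomials
\[
R_0:=\hat f\hat f',\qquad R_j(z):=\sum_{a\in H}\chi_a(z_j)\,R_{j-1}(z[j\leftarrow a])\quad(1\le j\le v).
\]
Each $R_j$ agrees with $f\wedge f'$ on $H^v$. It has degree less than $M$ in the first $j$ variables and less than $2M$ in the others, so $R_v$ is the required extension. In total, $d\le s(v+1)\le2s^2$.
\end{proof}

The second lemma concerns the generator of \citet{nw}, applied to a univariate polynomial encoded as in \citet{stv}. Let $\sigma:=300\cdot48\lambda$. Choose sets $S_1,\dots,S_M\subseteq[\sigma]$ of size $48\lambda$ whose pairwise intersections have size at most $\lambda$. A random set of this size shares $\lambda$ or more elements with a given one with probability at most $\binom{48\lambda}{\lambda}300^{-\lambda}<1/M$. Greedy exhaustive search therefore finds such sets in time $\poly(M)$.

For $g\in\F[t]$, define $\bar g:\B^{48\lambda}\to\B$ by $\bar g(t,y):=\langle g(t),y\rangle\bmod2$, where $t,y\in\B^{24\lambda}$. For $\omega\in\B^\sigma$, set
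\[
\NW_g(\omega):=\bigl(\bar g(\omega|_{S_1}),\dots,\bar g(\omega|_{S_M})\bigr).
\]
We call $g$ accurate if an expert that outputs $\NW_g(\omega)$ is accurate. Put
\[
K:=M^6,\qquad\Delta:=4M^9.
\]
The lemma says that an inaccurate polynomial can be recovered from far fewer values than interpolation would need.

\begin{lem}\label{lem:decode}
For large $M$, there are lists $Q_\tau$ of $K$ elements of $\F$, indexed by the strings $\tau$ of some length $O(\lambda)$ and computable in time $\poly(M)$, and a randomised $\poly(M)$-time decoder, with the following property. Let $g$ have degree at most $\Delta$ and be inaccurate for an $M$-list $\mathcal E$. Given $\mathcal E$, a uniformly random $\tau$, and the values of $g$ on $Q_\tau$, the decoder outputs $g$ with probability at least $1-13/M^2$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
For $w\in\B^{48\lambda}$, let $\omega^{l,w}$ be $\omega$ with the positions in $S_l$ overwritten by $w$. For $E\in\mathcal E$, $l\in[M]$, $b\in\B$, $\omega\in\B^\sigma$ and $r\in\B^M$, define the function
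\[
W_{E,l,b,\omega,r}(w):=E\bigl(\NW_g(\omega^{l,w})_{1:l-1}\,r_{l:M}\bigr)\oplus r_l\oplus b.
\]
For $l'<l$, the string $\omega^{l,w}|_{S_{l'}}$ takes at most $2^\lambda=M$ values as $w$ varies. So all the functions with a given $\omega$ are determined by the values of $g$ at no more than $\binom M2M$ points, and these points depend only on $\omega$.

Let $\tau=(\omega',\omega'',t_0)$, where $\omega',\omega''\in\mathrm{GF}(2^\sigma)$ and $t_0\in\F$. For $M^3$ fixed distinct elements $u\in\mathrm{GF}(2^\sigma)$, put $\omega_u:=\omega'+u\omega''$. These strings are uniform and pairwise independent. The list $Q_\tau$ consists of $t_0$ and the points just described for all the $\omega_u$, padded to length $K$.

The decoder draws $M^2$ independent strings $r$. It tabulates $W_{E,l,b,\omega_u,r}$ for all $E,l,b,u$ and all the drawn $r$, which gives at most $2M^7$ functions. Let $\delta:=1/(48M)$. For each function $W$, it collects the pairs $(t,\beta)\in\F^2$ such that
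\[
\Pr_y[W(t,y)=\langle\beta,y\rangle\bmod2]\ge\tfrac12+\delta.
\]
By Parseval's identity there are at most $1/(4\delta^2)$ such pairs for each $t$, and so $N\le\#\F/(4\delta^2)$ in all. It lists the polynomials of degree at most $\Delta$ through at least $\delta\,\#\F$ of the pairs. Proposition~\ref{prop:sudan} applies because $\delta^4\,\#\F\ge\Delta$, and it gives $O(M^3)$ polynomials for each $W$. The combined list has $O(M^{10})$ members. The decoder outputs the first one that agrees with $g$ at $t_0$, or zero if there is none.

We now show that $g$ is likely to be in the list. Take $E\in\mathcal E$ on which $g$ errs by at least $1/6$, and let $p_l$ be the probability that $E$ accepts $\NW_g(\omega)_{1:l}\,r_{l+1:M}$. Then $|p_l-p_{l-1}|\ge1/(6M)$ for some $l$. Conditioning on whether $r_l=\bar g(w)$ gives
\[
\Pr_{\omega,r,w}[W_{E,l,1,\omega,r}(w)=\bar g(w)]=\tfrac12+p_l-p_{l-1}.
\]
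So for this $E$ and $l$, and one choice of $b$, the average agreement with $\bar g$ is at least $\frac12+8\delta$.

A $[0,1]$-valued random variable with mean at least $\frac12+2\varepsilon$ is at least $\frac12+\varepsilon$ with probability at least $\varepsilon$. We use this three times.
\begin{itemize}
\item At least a $4\delta$ fraction of the strings $\omega$ have agreement at least $\frac12+4\delta$, averaged over $r$. By Chebyshev's inequality, some $\omega_u$ is among them except with probability $1/(4\delta M^3)=12/M^2$.
\item For that $\omega_u$, at least a $2\delta$ fraction of the strings $r$ give agreement at least $\frac12+2\delta$. The decoder draws one of them except with probability $\exp(-M/24)$.
\item For the resulting $W$, the pair $(t,g(t))$ is collected for at least a $\delta$ fraction of all $t$. Hence $g$ is listed.
\end{itemize}
The list does not depend on $t_0$. So the probability that another member agrees with $g$ at $t_0$ is $O(M^{10}\Delta/\#\F)=O(M^{-5})$. The three failure probabilities sum to at most $13/M^2$.
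\end{proof}

To prove the theorem, we apply Lemma~\ref{lem:decode} once for each variable of $P_i$, along a sequence of curves. This resembles the repeated condensing of \citet{tuz} and the merging of variables along curves by \citet{fs}. We then learn the $P_i$ one after another, following \citet{iw}, \citet{tv} and \citet{ct}.

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
\emph{The mixture.} For $\btau=(\tau_1,\dots,\tau_v)$, we define lists $Z_j$ of $K$ points of $\F^j$ and curves $\phi_j:\F\to\F^j$. The list $Z_0$ consists of $K$ copies of the empty tuple. For $j\ge1$, let $\phi_j$ be the curve of degree less than $2MK$ that takes the first $2MK$ elements of $\F$ to the entries of the list $Z_{j-1}\times H'$. Let $Z_j:=\phi_j(Q_{\tau_j})$. Note that $\phi_j$ depends only on $\tau_1,\dots,\tau_{j-1}$.

An expert is a tuple $e=(i,j,\btau,z)$ with $z\in\F^v$, where $i$ and $j$ are encoded with $\lceil\log d\rceil$ and $\lceil\log v\rceil$ bits. If $i\in[d]$ and $j\in[v]$, put
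\[
g_e(t):=P_i(\phi_j(t),z_{j+1},\dots,z_v),
\]
and for unused codes put $g_e:=0$. The total degree of $P_i$ is less than $2Mv\le2M^2$, so $g_e$ has degree at most $2M^2\cdot2MK=\Delta$. We define
\[
G^\Gamma(e,\omega):=\NW_{g_e}(\omega).
\]

\emph{Part (a).} The variables are $e$, $\omega$, and one more block $u\in\F^v$. Their number is $O(v\lambda)=O(m+\lambda)$. By Lemma~\ref{lem:arith}(ii), substitutions of constants and ordinary circuits give gates for $P_1(u),\dots,P_d(u)$ in turn. A further ordinary circuit selects the one indexed by $e$, or zero for an unused code.

For each $l\in[M]$, write $\omega|_{S_l}=(t,y)$. An ordinary circuit computes the point $\zeta:=(\phi_j(t),z_{j+1},\dots,z_v)$ from $e$ and $\omega$. One summation gives
\[
g_e(t)=\sum_{u\in\F^v}[u=\zeta]\,P_i(u),
\]
and the inner product with $y$ is the $l$th output. The construction takes time $\poly(M)$.

\emph{Part (b).} Suppose that $G^\Gamma$ is not $s^{-4}$-dominant. Let $a_{ij}$ be the probability, over $\btau$ and $z$, that $(i,j,\btau,z)$ is accurate. There are at most $4dv\le8s^3$ codes for the pair $(i,j)$, so
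\begin{equation}\label{eq:few}
\sum_{i\in[d],\,j\in[v]}a_{ij}<8/s.
\end{equation}
Fix $i$. We build an evaluator for $P_i$ in three steps.

First, suppose we hold $\btau$ and the $K$ values of $P_i$ on $Z_v$. Given $z\in\F^v$, we try to compute $P_i(z)$ in rounds $j=v,\dots,1$. At the start of round $j$ we hold the values of $P_i$ on $Z_j\times\{(z_{j+1},\dots,z_v)\}$. These are the values of $g_e$ on $Q_{\tau_j}$, where $e=(i,j,\btau,z)$, and we run the decoder on them. If it returns $g_e$, we can read off the values of $P_i$ on
\[
Z_{j-1}\times H'\times\{(z_{j+1},\dots,z_v)\}.
\]
The degree of $P_i$ in its $j$th variable is less than $\#H'$. So interpolation in that variable gives the values on $Z_{j-1}\times\{(z_j,\dots,z_v)\}$, as the next round requires. After round 1 we hold $P_i(z)$.

Let $\btau$ and $z$ be uniform. The polynomial $g_e$ of round $j$ does not depend on $\tau_j$. By Lemma~\ref{lem:decode}, the decoder fails on its true values with probability at most $a_{ij}+13/M^2$. By \eqref{eq:few}, the whole procedure errs with probability at most $8/s+13/M\le1/100$.

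Second, we handle an arbitrary fixed $z$. Draw $z'\in\F^v$ uniformly, and run the procedure on $z+tz'$ for every $t\ne0$, with the same $\btau$. Each of these points is uniform and independent of $\btau$. By Markov's inequality, with probability at least $19/20$, at least $4/5$ of the answers are right. In that case $t\mapsto P_i(z+tz')$ is the only polynomial of degree at most $2M^2$ that agrees with $4/5$ of the answers. We find it by Proposition~\ref{prop:sudan} and evaluate it at $0$.

Third, take $M^2$ independent copies of all the randomness used so far: $\btau$, $z'$, and the decoder's coins. Store them, together with the values of $P_i$ on the corresponding lists $Z_v$. The evaluator for $P_i$ runs all the copies and returns the most frequent answer. By Hoeffding's inequality, it errs on a given $z$ with probability at most $\exp(-M^2/3)$. There are $2^{24v\lambda}\le2^{48M}$ points $z$ and $d\le2M^2$ polynomials. So, except with probability $2^{-M}$, every evaluator is right at every point, provided that its stored values are right.

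The algorithm builds the evaluators for $i=1,\dots,d$ in order. It obtains the $KM^2$ stored values of $P_i$ from the earlier evaluators, using Lemma~\ref{lem:arith}(ii). Outside the exceptional event, all stored values are right, by induction on $i$. Once built, an evaluator makes no calls to earlier ones, so the total time is $\poly(M)$. A subroutine that finds no answer returns zero, so this time bound holds on every input. Finally, Lemma~\ref{lem:arith}(i) gives the value of $\Gamma$.
\end{proof}

\section{Time complexity}\label{sec:time}

Theorem~\ref{thm:adv} turns a mixture into a circuit, and Theorem~\ref{thm:dich} turns a circuit into a longer mixture. In this section we alternate between the two, as in the iterated win-win argument of \citet{clors}. Each round multiplies the logarithm of the length by a large constant, while the old width contributes only a smaller constant multiple to the new one. Either the circuits become narrow enough to evaluate directly, or some mixture fails to be dominant and lets us evaluate the circuit it came from.

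\begin{thm}[\emph{Valid candidates computable pseudodeterministically}]\label{thm:main}
For every search problem of either type, with cost $T$, there are a randomised algorithm $B$ running in time $T(n)^{O(1)}$ and a set of lengths $\mathcal N$ such that:
\begin{enumerate}
\item[(i)] for each $n\in\mathcal N$ there is a valid candidate $x_n$ with $\Pr[B(1^n)=x_n]\ge1-2^{-n}$;
\item[(ii)] the set $\{\log^*n:n\in\mathcal N\}$ is infinite and has bounded gaps.
\end{enumerate}
\end{thm}

\begin{proof}
There is an absolute integer constant $c$ with the following property for all large $M=2^\lambda$. If we apply Theorem~\ref{thm:dich}(a) to a circuit of width $m$ and size at most $M$, and then apply Theorem~\ref{thm:adv}, the result has width at most $c(m+\lambda)$ and size at most $M^c$. The \emph{trivial mixture} has one expert, which outputs its seed $\omega\in\B^M$. It is $1$-dominant for every $M$-list. We take $c$ large enough that Theorem~\ref{thm:adv} turns it into a circuit of width $M$ and size at most $M^c$. Put
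\begin{gather*}
C:=20\alpha c,\qquad\lambda_j:=C^j,\qquad M_j:=2^{\lambda_j},\\
I_j:=\{n:M_j^{1/4}<T(n)\le M_j^{1/2}\},\qquad
\rho_j:=M_{j-1}^{-4c}=M_j^{-1/(5\alpha)}.
\end{gather*}
The intervals $I_j$ are disjoint. Since $n\le T(n)$, the tests for the lengths in $I_j$ form an $M_j$-list $\mathcal E_j$ when $j$ is large. Also, for large $j$,
\begin{align*}
\#I_j&\ge M_j^{1/(2\alpha)}-M_j^{1/(4\alpha)}-1>1/\rho_j&&\text{for polynomial type,}\\
\#I_j&\ge\lambda_j/(4\alpha)-1>\log(1/\rho_j)&&\text{for exponential type.}
\end{align*}
So \eqref{eq:long} holds for $I_j$ and $\rho_j$.

Fix a large $j_1$, and let $j_{r+1}:=j_r+\lambda_{j_r}+1$. The indices $j_r\le j<j_{r+1}$ form the $r$th \emph{run}. Within a run we define mixtures $G_j$ of length $M_j$ and circuits $\Gamma_j$. The first mixture is trivial. The circuit $\Gamma_j$ comes from $G_j$ and $I_j$ by Theorem~\ref{thm:adv}. Each later mixture $G_j$ comes from $\Gamma_{j-1}$ by Theorem~\ref{thm:dich}, with $s=M_{j-1}^c\le M_j$, so that $s^{-4}=\rho_j$. By induction, $\Gamma_j$ has size at most $M_j^c$. It can be constructed, along with its predecessors, in time $\poly(M_j)$.

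Let $m_j$ be the width of $\Gamma_j$. At the start of the $r$th run, $m_j/\lambda_j\le2^{\lambda_{j_r}}$. Each of the next $\lambda_{j_r}$ steps satisfies
\[
\frac{m_j}{\lambda_j}\le\frac cC\cdot\frac{m_{j-1}}{\lambda_{j-1}}+c\le\frac12\cdot\frac{m_{j-1}}{\lambda_{j-1}}+c.
\]
So the last circuit of a run has $m_j\le(2c+1)\lambda_j$, and its value can be found deterministically in time $\poly(M_j)$.

On input $1^n$, the algorithm $B$ finds the $j\ge j_1$ with $n\in I_j$, and outputs $1$ if there is none. It constructs $\Gamma_j$. If $j$ is last in its run, it evaluates $\Gamma_j$ directly. Otherwise it runs the algorithm of Theorem~\ref{thm:dich}(b) on $\Gamma_j$, $M_{j+1}$ and $\mathcal E_{j+1}$. It outputs the entry for $n$ in the result. The time is polynomial in $M_{j+1}<T(n)^{4C}$.

Call $j$ \emph{successful} if the value of $\Gamma_j$ has a valid entry. By Theorem~\ref{thm:adv}, the first index of every run is successful. Let $j$ be the last successful index of a run. If $j$ ends the run, then $B$ computes the value of $\Gamma_j$ without error. Otherwise $j+1$ is unsuccessful, so by Theorem~\ref{thm:adv} the mixture $G_{j+1}$ is not $\rho_{j+1}$-dominant for $\mathcal E_{j+1}$. Then, for every $n\in I_j$, the algorithm computes the value of $\Gamma_j$ except with probability $2^{-M_{j+1}}\le2^{-n}$. Thus every run supplies a length satisfying (i). Let $\mathcal N$ contain one such length from each run.

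For (ii), any $n\in I_j$ satisfies $\lambda_j/(4\alpha)\le n\le2^{\lambda_j}$, and so $\log^*n=\log^*\lambda_j+O(1)$. Since $\lambda_{j_{r+1}}=\lambda_{j_r}C^{\lambda_{j_r}+1}$, the quantity $\log^*\lambda_j$ grows by $O(1)$ from the start of one run to the start of the next.
\end{proof}

\section{Hierarchies}\label{sec:hier}

The algorithm $B$ comes with no guarantee at lengths outside $\mathcal N$. This is harmless for sampling, because every randomised algorithm samples some distribution at every length.

\subsection{Domains of every size}

\begin{thm}[\emph{Hierarchy with optimal distance}]\label{thm:domain}
Let $k\ge1$ be an integer, and let $q(n)\ge2$ be computable in binary from $1^n$ in polynomial time. There is a polynomial-time sampler $D$, with $D_n$ supported on $[q(n)]$, such that every sampler $F$ running in time $O(n^k)$ satisfies
\[
\|D_n-F_n\|\ge1-\frac1{q(n)}-\frac1{n^k}
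\]
for infinitely many $n$.
\end{thm}

\begin{proof}
Put $\varepsilon:=1/(4n^k)$ and $q':=\min\{q(n),4n^k\}$, so that $1/q'\le1/q(n)+\varepsilon$. Let $i(n)-1$ be the exponent of the largest power of 2 dividing $1+\lfloor\sqrt{\log^*n}\rfloor$. Let $\mu_n(x)$ be the probability that $F^{(i(n))}(1^n)$ outputs $x$ within $n^{k+1}$ steps.

Consider the search problem with candidates $[q']$ in which $E_{n,x}$ makes $\varepsilon^{-2}$ such runs, and accepts if the frequency of $x$ is at most $1/q'+\varepsilon$. By Chebyshev's inequality, the frequency differs from $\mu_n(x)$ by $\varepsilon$ or more with probability at most $1/4$. Some candidate has $\mu_n(x)\le1/q'$ and is therefore good, so the problem is of polynomial type. Every valid candidate has
\[
\mu_n(x)<1/q'+2\varepsilon\le1/q(n)+3\varepsilon.
\]
Let $D$ be the algorithm of Theorem~\ref{thm:main}, with any output outside $[q']$ replaced by $1$.

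Now let $F=F^{(i)}$ run in time $O(n^k)$. The values of $\log^*n$ for which $i(n)=i$ include arbitrarily long intervals. By Theorem~\ref{thm:main}(ii), infinitely many $n\in\mathcal N$ have $i(n)=i$. For all large such $n$ we have $F_n=\mu_n$, and so
\[
\|D_n-F_n\|\ge D_n(x_n)-F_n(x_n)\ge1-2^{-n}-\frac1{q(n)}-3\varepsilon\ge1-\frac1{q(n)}-\frac1{n^k}.\qedhere
\]
\end{proof}

\subsection{Arbitrarily close time bounds}

The sampler of Theorem~\ref{thm:domain} is slower than its opponents by a large polynomial factor. We next reduce this factor to an arbitrarily small power of $n$. In this subsection, outputs at length $n$ are strings in $\B^n$, which we identify with $[2^n]$ in lexicographic order.

\begin{thm}[\emph{Hierarchy between any two exponents}]\label{thm:gap}
For all reals $1\le a<b$ there are $\gamma>0$ and a sampler $D$ running in time $O(n^b)$, with $D_n$ supported on $\B^n$, such that every sampler $F$ running in time $O(n^a)$ satisfies $\|D_n-F_n\|\ge1-n^{-\gamma}$ for infinitely many $n$.
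\end{thm}

The proof starts from a single outcome that is unlikely at many lengths.

\begin{lem}\label{lem:light}
There is a polynomial-time randomised algorithm $B$ such that, for infinitely many $\ell$, some $x_\ell\in[\ell^{12}]$ has the following properties. First, $\Pr[B(1^\ell)=x_\ell]\ge1-2^{-\ell}$. Second, for all $i\le\ell$ and $n\le\ell^9$, the probability that $F^{(i)}(1^n)$ outputs $x_\ell$ within $n^{\lceil b\rceil}$ steps is less than $2/\ell$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
The test for $x\in[\ell^{12}]$ makes $\ell$ runs for each pair $(i,n)$, and accepts if $x$ never appears. At most $\ell^{11}$ outcomes appear, so the average acceptance probability over $x$ is at least $1-1/\ell$. The problem is therefore of polynomial type. If some pair gives $x$ probability at least $2/\ell$, then its test accepts with probability at most $\exp(-2)<1/3$, and $x$ is invalid. Theorem~\ref{thm:main} now gives the lemma.
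\end{proof}

At a sufficiently large length, $D$ has time to compute $x_\ell$. If $F$ also gives $x_\ell$ noticeable probability there, then $D$ can obtain it from $F$ at a somewhat smaller length, and so on downwards. Copying from longer inputs goes back to \citet{zak}, and is also used by \citet{watson} and \citet{iks}. Because of Lemma~\ref{lem:light}, we need only a constant number of copying steps.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
By decreasing $b$, we may assume it is rational. Let the algorithm of Lemma~\ref{lem:light} run in time $O(\ell^\kappa)$. Choose a rational $\beta>1$, an integer $J\ge1$ and a rational $\theta>0$ such that
\[
\beta^J\ge\kappa,\qquad\theta\le1/(2J),\qquad\beta a+\theta<b.
\]
For $0\le j\le J$, a \emph{label of level $j$} is a tuple of integers
\[
(\ell,i,\pi_{J-1},r_{J-1},\dots,\pi_j,r_j),\qquad0\le r_u<\pi_u\le\ell^\theta.
\]
In particular, a label of level $J$ is a pair $(\ell,i)$. We encode a label by doubling each binary digit, ending each entry with $01$, and ending the tuple with $10$. Let $h$ be the number of binary digits of $\ell$, and put $h_j:=\lceil8\beta^jh\rceil$. For fixed $i$, the code has at most $4h+O(1)$ digits. The \emph{length of the label} is the number with $h_j$ binary digits that consists of a $1$, the code, and then zeros. For fixed $i$, this is defined for all large $\ell$. A label can be read off from its length.

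On input $1^n$, the sampler $D$ reads off the label whose length is $n$.
\begin{itemize}
\item At level $J$, it outputs $B(1^\ell)$.
\item At level $j<J$, it deletes the last two entries of the label, and computes the length $n'$ of the resulting label of level $j+1$. It runs $F^{(i)}(1^{n'})$ independently $\lceil\ell^\theta\rceil$ times. It outputs the first outcome that lies in $[\ell^{12}]$ and is congruent to $r_j$ modulo $\pi_j$.
\end{itemize}
If there is no label, or no outcome in $[2^n]$ has been produced within $n^b$ steps, it outputs $1$. Thus $D$ runs in time $O(n^b)$.

Fix $F=F^{(i)}$ running in time $O(n^a)$, and take a large $\ell$ from Lemma~\ref{lem:light}. We check that $D$ does not run out of time on labels that begin with $(\ell,i)$. At level $J$ we have $n\ge\ell^\kappa$, so the time is $O(n)$. At lower levels we have $\ell\le n$ and $n'\le2(2n)^\beta$, so the time is $n^{\theta+\beta a}\poly(\log n)=o(n^b)$.

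Put $x:=x_\ell$ and $\delta:=\ell^{-\theta/3}$. We claim that some such label has a length $n$ with
\begin{equation}\label{eq:sep}
D_n(x)\ge1-\delta\qquad\text{and}\qquad F_n(x)<\delta.
\end{equation}
The first inequality holds for the label $(\ell,i)$. Suppose that it holds for a label of level $j+1$ and length $n'$, but that $F_{n'}(x)\ge\delta$. Each $y\ne x$ in $[\ell^{12}]$ is congruent to $x$ modulo at most $12\log\ell$ primes, and there are $\Omega(\ell^\theta/\log\ell)$ primes up to $\ell^\theta$. So for one such prime $\pi$, the elements $y\neq x$ of $[\ell^{12}]$ congruent to $x$ have total $F_{n'}$-probability $O(\delta^3\log^2\ell)$.

Append $\pi$ and $x\bmod\pi$ to the label, and let $n$ be the new length. The sampler $D$ misses $x$ only if no run gives a matching outcome, or if the first matching outcome is not $x$. Therefore
\[
1-D_n(x)\le(1-\delta)^{\delta^{-3}}+O(\delta^2\log^2\ell)\le\delta.
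\]
So the first inequality of \eqref{eq:sep} passes to level $j$. If this continues down to level $0$, then $n<2^{8h}\le\ell^9$, and Lemma~\ref{lem:light} gives $F_n(x)<2/\ell<\delta$. This proves the claim.

The length in \eqref{eq:sep} satisfies $\ell\le n\le\ell^{9\beta^J}$. With $\gamma:=\theta/(30\beta^J)$ and $\ell$ large, we get $\|D_n-F_n\|\ge1-2\delta\ge1-n^{-\gamma}$. There are infinitely many choices of $\ell$, and hence of $n$.
\end{proof}

It follows that a problem can be trivial on average for all samplers with one polynomial time bound, and hard on almost all inputs drawn by a slightly slower sampler. \citet{iks} proved this for quasi-polynomial time bounds and error $o(1)$, and the deduction from a hierarchy is theirs.

\begin{cor}
For all $1\le a<b$ there are $\gamma>0$, a language $L$, and a sampler $D$ running in time $O(n^b)$ with the following properties. Every sampler $F$ running in time $O(n^a)$ has $F_n(L\cap\B^n)=O(n^{-\gamma})$. Every deterministic algorithm fails to decide $L$ with $D_n$-probability at least $1-n^{-\gamma}$ for infinitely many $n$.
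\end{cor}

\begin{proof}
Take a rational $a'$ with $a<a'<b$. Let $F^*$ choose $i$ with probability $2^{-i}$ and simulate $F^{(i)}$, stopping after $n^{a'}$ steps in all. If $F^{(i)}$ runs in time $O(n^a)$, then $F^*_n\ge2^{-i}F^{(i)}_n$ for large $n$. Theorem~\ref{thm:gap}, for $a'$ and $b$, gives $D$ and infinitely many lengths $n$ with sets $A_n\subseteq\B^n$ such that $D_n(A_n)\ge1-n^{-\gamma}$ and $F^*_n(A_n)\le n^{-\gamma}$. Assign an algorithm to each of these lengths, using every algorithm infinitely often. Let $L$ consist of the strings in each $A_n$ that the assigned algorithm does not accept.
\end{proof}

\subsection{Strings of large $\rKt$ complexity}

Fix a universal machine $U$ with a program tape and a tape of coins $r$. Let $Kt(x\mid r)$ be the least value of $|p|+\lceil\log t\rceil$ such that $U(p,r)$ halts with output $x$ within $t$ steps. The complexity $\rKt(x)$ is the least such value for which this happens with probability at least $2/3$ over $r$ \citep{oliveira}. The complexity $\pKt(x)$ is the least $k$ such that $\Pr_r[Kt(x\mid r)\le k]\ge2/3$ \citep{hlo}. In the second definition the program may depend on the coins, so $\pKt(x)\le\rKt(x)$.

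\begin{thm}[\emph{Incompressible strings in exponential time}]\label{thm:rkt}
There is a randomised algorithm running in time $2^{O(n)}$ that, for infinitely many $n$, outputs with probability at least $1-2^{-n}$ a fixed string $x_n\in\B^n$ with $\rKt(x_n)\ge\pKt(x_n)\ge n$.
\end{thm}

\begin{proof}
For $x\in\B^n$, let $E_{n,x}$ accept $r$ if $Kt(x\mid r)\ge n$. This depends on fewer than $2^n$ programs, each run for at most $2^n$ steps, so the tests can be printed in time $2^{O(n)}$.

Printing $x$ takes at least $n$ steps. So a program witnessing $Kt(x\mid r)<n$ has length at most $n-1-\log n$, and for each $r$ fewer than $2^n/n$ strings fail their tests. By Markov's inequality, all but a $3/n$ fraction of the candidates are good. The problem is therefore of exponential type. A valid candidate has $\Pr_r[Kt(x\mid r)<n]<2/3$, which means that $\pKt(x)\ge n$. Theorem~\ref{thm:main} completes the proof.
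\end{proof}

If $U$ simulates other machines with polynomial overhead, the running time is optimal up to the constant in the exponent. Indeed, a string produced with high probability from $1^n$ in time $t\ge n$ then has $\rKt$ complexity $O(\log t)$.

\section{Discussion}

We have shown that polynomially more time lets a sampler reach the largest possible distance, up to $n^{-k}$, from every faster sampler, whatever the number of outcomes. We have also shown that any increase in the exponent gives distance polynomially close to 1. The constants in these results are very poor, and we have made no attempt to improve them.

It is useful to compare the mixtures used here with the hitting sets of \citet{ct} and \citet{clors}. A hitting set promises one useful element. When there is a deterministic test, exhaustive search can recognise that element. When the domain is larger than the hitting set, one can instead avoid every outcome that the hitting set produces. In our setting the tests are randomised, and the domain may be far smaller than the number of experts, so neither route is open. The adversarial sequence needs no expert to be recognised. Its cost is a bounded number of wasted lengths, which plays the part of the prediction errors in the loss bound for $S_{Kt}$.

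Several questions remain. All our conclusions hold at infinitely many lengths, and we do not know whether they hold at all large lengths. For Theorem~\ref{thm:rkt}, this would give a strong hierarchy theorem for bounded-error probabilistic time \citep{los}. Our result does not give one, because at other lengths the algorithm need not have a likely output. We also do not know whether the time bounds of Theorem~\ref{thm:gap} can be combined with the distance of Theorem~\ref{thm:domain}, or whether the term $n^{-k}$ in Theorem~\ref{thm:domain} can be made smaller than every inverse polynomial.

\end{document}
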